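# Exact Counterfactual Image Editing with a Frozen Generator and a Same-or-Different Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual edit must preserve the non-descendants of the edited feature and give its descendants the right distribution. Pan and Bareinboim asked for a transformation of a pretrained generator with both properties and searched for one heuristically. We construct one. We assume that the generator and its inversion are exact, that the prompts contain a backdoor set, and that a judge reports whether two images have the same non-descendants.

Retrying an edit until the judge accepts it can violate the optimal counterfactual bounds. We instead edit back and forth, and stop when equal time has been spent under the two prompts. With discrete non-descendants and partly refreshed Gaussian noise, this procedure halts almost surely and has both properties exactly, however entangled the generator is. With a suitable timeout, it abstains with probability at most $\delta$ and makes at most $1+4\mathcal E/\delta$ calls on average. Here $\mathcal E$ is at most the $\chi^2$ divergence of the true counterfactual law from that of the uncorrected editor.

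For $\mathcal E\ge1$ and small $\delta$, this rate is worst-case optimal among editors that are sound for every such generator, even if they may query it arbitrarily. If soundness is also required without the backdoor assumption, exponentially many calls in the number of non-descendants can be needed.

## 1 Introduction

Turning a sunny photograph into a rainy one is a counterfactual task. The person should stay the same, and an umbrella should appear as often as rain would have caused one. Pan and Bareinboim [1] formalized this as *counterfactual consistency*: the probabilities with which an editor changes features must lie within the bounds implied by the data and the causal diagram. In [2], they showed that two properties give this guarantee for certain direct effects, even unlabeled ones. Edited images must follow the distribution of the target prompt, and non-descendants must not change. A model built on these properties is a Backdoor Disentangled Causal Latent Space (BD-CLS).

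How to obtain a BD-CLS from a pretrained generator was left open. Step 4 of [2, Alg. 1] asks for a transformation with the two properties, and the soundness theorem supposes that one has been found. The implementation is a gradient search with no such guarantee. Other exact guarantees constrain how the generator is trained [3], and they do not transfer to a frozen backbone [4]. A common practice is to generate candidate edits and screen them with a verifier [5, 6]. Screening can enforce the second property, but it can destroy the first.

**Example 1.** An image shows a person with a uniform identity $n\in\mathbb Z_k$, $k\ge2$. Nobody holds an umbrella in the sun, and each person holds one with probability 0.9 in the rain. The optimal bound on the probability that rain adds an umbrella is thus the single point 0.9. Suppose a pretrained editor acts on a sunny image of person $n$ as follows.

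| Rainy output | Probability |
|---|---|
| person $n$, no umbrella | 0.10 |
| person $n$, umbrella | 0.09 |
| person $n+1$, umbrella | 0.81 |

Its outputs have exactly the rainy distribution, but drawing the umbrella tends to change the face. Retrying until the face is preserved gives an umbrella with probability $0.09/0.19\approx0.47$. Every accepted edit looks correct, and the causal effect is almost halved. ■

We show that one integer counter removes this bias. Our contributions are:

1. **An exact editor.** Given an exact generator with exact inversion, backdoor prompts and a judge for the non-descendants, the *ledger editor* (Alg. 1) realizes a BD-CLS whenever it halts almost surely. We determine its halting probability (Thm. 1), which is one for discrete non-descendants and partly refreshed Gaussian noise (Cor. 1). It uses no training, likelihoods or descendant labels.
2. **A cost bound.** Its cost is controlled by one measure of entanglement, with no further dependence on the image dimension or the number of features (Thm. 2).
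3. **Lower bounds.** Among editors that must be sound on every generator with backdoor prompts, its worst-case cost is optimal (Thm. 3). Dropping the backdoor assumption makes soundness exponentially expensive (Thm. 4), and without a judge no editor can guarantee invariance (Prop. 3).

The stopping rule comes from probability theory. It is Liggett's extra head rule [7], developed in [8, 9] and related to the embedding of Bertoin and Le Jan [10]. The matching argument for Thm. 1(a) and the counting identity (4) belong to that literature. Mörters and Redl [11] studied the rule for countable Markov chains, found its critical moments, and proved it optimal among unbiased forward shifts of one trajectory. Other exact samplers for general chains use a known finite number of states [12], or mixing bounds together with computable probabilities [13].

What is new here is the reduction from counterfactual editing, the bound in terms of entanglement, and optimality against algorithms that query the generator arbitrarily. The reduction was suggested by [2, Prop. 2], which observes that unwanted changes of a binary non-descendant are symmetric under reversing the edit.

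**Preliminaries.** We use the augmented structural causal models (ASCMs) of [2]. An SCM generates labeled and unlabeled factors, and the image $I$ is an invertible function of them. All spaces are standard Borel. We edit a labeled factor $X$ from $x$ to $x'$, and $I_{x'}$ is the counterfactual image. We write $N(i)$ for the values of all non-descendants of $X$ in image $i$.

For labeled non-descendants $B$ with value $b$, the prompts are $c_0=(x,b)$ and $c_1=(x',b)$. Both have positive probability, and $P_j=P^*(I\mid c_j)$. The *optimal bound* of a counterfactual query is the interval between its extreme values over SCMs with the true diagram and the true distribution of the factors. An estimate is *ctf-consistent* if it lies in this bound. TV denotes total variation distance.

## 2 Editors, Judges and Valid Couplings

### 2.1 What an editor must achieve

A *coupling* is a law of image pairs $(I,I')$ with marginals $P_0$ and $P_1$. It is *valid* if $N(I)=N(I')$ almost surely.

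**Proposition 1 (Valid couplings).** *Let $B$ be a backdoor set for $(X,I)$.*

*(a) The true law $\Gamma^*=P^*(I,I_{x'}\mid x,b)$ is a valid coupling. In particular, the prompts are **balanced**, meaning that $N$ has the same law under $P_0$ and $P_1$.*

*(b) Every valid coupling is the counterfactual law of a BD-CLS for the two prompts. Given $N(I)=n$, its output has the true law $P^*(I_{x'}\mid x,n)=P_1(\cdot\mid N=n)$.*

*(c) Suppose the factors have finite domains. Let $Y$ be a child of $X$ that has no bidirected edge and whose other parents are non-descendants. Under any valid coupling, $P(Y(I')=y'\mid N(I)=n,Y(I)=y)$ is ctf-consistent with $P^*(Y_{x'}=y'\mid x,n,y)$.* ■

Part (c) is a case of [2, Thm. 2], and we include a direct proof. All proofs are in App. A.

An editing procedure receives $I\sim P_0$ and either returns an image $I'$ or abstains. Running forever counts as abstaining.

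**Definition 1 (Soundness).** A procedure is *$\delta$-sound* if, for almost every $n$ and every measurable set $A$ of images,
$$P(I'\in A\mid N(I)=n)\le P_1(A\mid N=n)+\delta .$$
It is *sound* if this holds with $\delta=0$. ■

In words, a sound procedure never changes $N$ and never produces any kind of image too often. If the prompts are balanced and it abstains with probability $p$, its returned images are within TV distance $p$ of $P_1$. Its error is therefore bounded by a rate that the user can observe.

### 2.2 What a frozen generator provides

**Definition 2 (Base editor and judge).** A *base editor* is a coupling $\Gamma$ whose two conditionals can be sampled. A forward *call* draws $I'$ given $I$, and a backward call draws $I$ given $I'$. The *judge* accepts a pair $(i,i')$ if and only if $N(i)=N(i')$. ■

To illustrate, let $g(c,z)$ be a generator with standard Gaussian noise $z$. As in [2], assume that $g(c_j,z)\sim P_j$ and that $z$ can be sampled given the image and its prompt. To edit an image with prompt $c_j$, sample its noise $z$, draw an independent standard Gaussian $\zeta$, and return
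$$g\big(c_{1-j},\ \rho z+\sqrt{1-\rho^2}\,\zeta\big),\qquad 0\le\rho\le1. \tag{1}$$
The old and new noise vectors are exchangeable, so (1) is a base editor. Ordinary inversion editing is the case $\rho=1$. A base editor need not be valid.

## 3 The Ledger Editor

**Algorithm 1: Ledger editor**

**Input:** an image $i$ with prompt $c_0$, a base editor, a judge.

1. Set $w\leftarrow i$, $j\leftarrow0$, $d\leftarrow1$.
2. While $d>0$:
   - Make one call to edit $w$ from $c_j$ to $c_{1-j}$, obtaining $w'$.
   - If the judge accepts $(w,w')$, set $w\leftarrow w'$ and $j\leftarrow1-j$.
   - If $j=0$, set $d\leftarrow d+1$. Otherwise set $d\leftarrow d-1$.
3. Return $w$.

Let $T$ be the number of calls. If the first edit is accepted, it is returned at once. Otherwise each rejected forward edit creates a debt, which must be repaid by a rejected backward edit. Repayment tends to occur at images that are hard to edit back, and these are the images that screening underproduces.

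### 3.1 Exactness

Call a pair of measurable image sets $(A_0,A_1)$ *closed* if $\mathbf 1[i\in A_0]=\mathbf 1[i'\in A_1]$ for $\Gamma$-almost every accepted pair $(i,i')$. Define
$$\Delta=\sup_{(A_0,A_1)\text{ closed}}\big(P_0(A_0)-P_1(A_1)\big).$$

**Theorem 1 (Exactness).** *Run Alg. 1 on $I\sim P_0$, with any base editor $\Gamma$ and the judge of any measurable feature $N$.*

*(a) Every output satisfies $N(I')=N(I)$, and $P(T<\infty,\,I'\in A)\le P_1(A)$ for every measurable $A$. If the prompts are balanced, the algorithm is sound, with or without a timeout.*

*(b) $P(T=\infty)=\Delta$.*

*(c) If $\Delta=0$, the law $\Gamma^{L}$ of $(I,I')$ is a valid coupling. Moreover, $\mathrm{TV}(\Gamma^L,\Gamma^\circ)\le \mathrm{TV}(\Gamma,\Gamma^\circ)$ for every valid coupling $\Gamma^\circ$.* ■

With backdoor prompts, part (c) applies to $\Gamma^\circ=\Gamma^*$. The correction never moves the editor farther from the true counterfactual law, although that law is unknown and generally not identifiable.

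**Corollary 1 (A BD-CLS without retraining).** *If some valid coupling is absolutely continuous with respect to $\Gamma$, then $\Delta=0$. If $N$ has countably many values and the base editor is (1) with $\rho<1$, then*
$$\Delta=\mathrm{TV}\big(P_0(N),P_1(N)\big).$$
*In the latter case, with backdoor prompts, Alg. 1 halts almost surely and samples from a BD-CLS.* ■

**Example 2 (Ex. 1 continued).** A backward edit of an image without an umbrella is always accepted, so debt can only be repaid at an image with one. All runs that begin with a rejection therefore end with an umbrella. The total probability is $0.09+0.81=0.9$, as required. The algorithm knows none of these numbers. ■

### 3.2 Cost

**Definition 3 (Entanglement).** A *correction* of $\Gamma$ is a real function $r\in L^2(\Gamma)$ that vanishes on rejected pairs and satisfies $E_\Gamma[r\mid I]=E_\Gamma[r\mid I']=1$. The *entanglement* $\mathcal E$ is the infimum of $\mathrm{Var}_\Gamma(r)$ over all corrections, and is infinite if there is none. ■

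In words, $\mathcal E$ measures how much the base editor must be reweighted to become valid. Negative weights are allowed. The algorithm never computes a correction.

**Theorem 2 (Cost).** *For every integer $t\ge1$,*
$$P(T>t)\le2\sqrt{\mathcal E/t},\qquad E[\min(T,t)]\le1+2\sqrt{\mathcal E(t-1)} .$$
*Hence, if $\mathcal E<\infty$, the timeout $t=\lfloor4\mathcal E/\delta^2\rfloor+1$ gives abstention probability at most $\delta$ and at most $1+4\mathcal E/\delta$ expected calls.* ■

**Proposition 2 (Bounds on entanglement).**

*(a) $\mathcal E\le\chi^2(\Gamma^\circ\,\|\,\Gamma)$ for every valid coupling $\Gamma^\circ$.*

*(b) Suppose the prompts are balanced and the base editor changes $N$ with probability $\varepsilon$. If the chain $(j,w)$ in Alg. 1 has spectral gap at least $\gamma>0$ on almost every level set of $N$, then $\mathcal E\le2\varepsilon/\gamma$.* ■

Part (a) needs no mixing assumption. It is enough that the pretrained editor produces correct edits with reasonable probability. In Ex. 1, $\mathcal E\le8.1$ for any number of identities.

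The same results help when one does not know which factors are non-descendants, the main difficulty identified in [2, Sec. 4.1].

**Corollary 2 (Finding the non-descendants).** *Assume backdoor prompts, a separate judge for each of the $p$ factors other than $X$ and $B$, and a known bound $\bar{\mathcal E}\ge\max(1,\mathcal E)$. Suppose the law of each descendant differs between $P_0$ and $P_1$ by at least a known $\kappa>0$ in TV. Then, for $0<\eta<1/2$, the non-descendants can be identified with probability at least $1-\eta$ using $O(p\,\bar{\mathcal E}\kappa^{-3}\log(p/\eta))$ calls and samples from $P_0$.* ■

This requires neither the diagram among these factors nor a bound on their domain sizes.

## 4 Limits of Training-Free Editing

We now compare Alg. 1 with editors that may choose the generator's noise freely and read the value of $N$.

The noise is a uniform seed $z\in[K]\times[m]$, and $\{k\}\times[m]$ is called *cell $k$*. An *instance* is a pair of labelings $\ell_0,\ell_1$ of the seeds, with
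$$g(c_j,z)=(j,\ell_j(z),z),\qquad N=\ell_j(z).$$
This is an exact generator for an ASCM with diagram $X\to Y\leftarrow N$, where $Y$ is the seed and $B=\emptyset$. An unbalanced instance has the additional edge $N\to X$.

A *query editor* receives the factual image and evaluates $g$ at adaptively chosen arguments, possibly using private randomness. Each evaluation is one call. Let $T$ be its number of calls if it returns an image in the support of $P_1(\cdot\mid N)$, and let $T=\infty$ otherwise.

### 4.1 Optimality of the ledger

For $q$ dividing $m$, let $\mathcal C_q$ consist of the instances in which each labeling splits every cell $k$ evenly among the labels $(k,1),\dots,(k,q)$. Take the base editor that switches the prompt and redraws the seed within its cell.

On $\mathcal C_q$, every call is accepted with probability $1/q$. Also $\mathcal E=q-1$: Cauchy–Schwarz gives $E r^2\ge q$ for every correction, and $r=q\,\mathbf 1[\text{accepted}]$ attains this. Let $G(\lambda)=E[\lambda^T]$ be the generating function of the running time of Alg. 1 on $\mathcal C_q$.

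**Theorem 3 (Optimality).** *Fix $q\ge2$ and $\delta\ge0$, and consider query editors that are $\delta$-sound on all balanced instances.*

*(a) Fix $\lambda\in(0,1)$ and $\eta>0$. For all large enough $K$ and $m$, every such editor has an instance in $\mathcal C_q$ on which*
$$E[\lambda^T]\le\sqrt{G(\lambda)^2+2\delta}+\eta .$$

*(b) Let $0<\delta\le1/16$. For all large enough $K$ and $m$, every such editor with $P(T=\infty)\le\delta$ throughout $\mathcal C_q$ makes at least $\mathcal E/(8\delta)$ expected calls on some instance in $\mathcal C_q$.* ■

A faster editor has a larger value of $E[\lambda^T]$. With $\delta=0$, part (a) thus says that on large instances no sound editor improves on the ledger's generating function at any $\lambda$. Part (b) matches Thm. 2 up to a constant factor, and it holds even when a bias of $\delta$ is tolerated.

### 4.2 The roles of the backdoor set and the judge

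**Theorem 4 (Cost of unprompted confounding).** *Let $m=2$ and $K\ge7$, and let both labelings assign each seed its cell index. Suppose a query editor is $\delta$-sound on all instances with $\frac14P_0(N=n)\le P_1(N=n)\le4P_0(N=n)$ for every $n$. Then, on this instance,*
$$P(T\le t)\le\tfrac14+\delta+\frac{6t}{K-1}.$$ ■

The base editor is already valid on this instance, and Alg. 1 makes one call. An editor that must also allow for bounded confounding needs $\Omega(K)$ calls to be sound and succeed half the time. This is exponential in the $\log_2K$ binary factors that make up $N$. The target $P_1(\cdot\mid N=n)$ is the correct causal quantity in both cases. The backdoor set therefore has a computational role: it guarantees equal masses under the two prompts, which tells the editor when to stop.

Finally, a simple non-identifiability argument in the spirit of [14] shows that some information about $N$ is required.

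**Proposition 3 (Need for a judge).** *Let $P_0,P_1$ be atomless and mutually singular. For every coupling $\Gamma$ and every $k\ge2$, some ASCM has these prompt distributions, an empty backdoor set, and a $k$-valued non-descendant that $\Gamma$ preserves with probability at most $1/k$.* ■

## 5 Conclusions

Given an exact generator with exact inversion, backdoor prompts and a same-or-different judge, a BD-CLS for discrete non-descendants can be sampled exactly without retraining. The cost is governed by how far the generator's own editor is from a valid one, and it is worst-case optimal in the sense of Thm. 3. Limitations are discussed in App. B.

# Appendix

## A Proofs

### A.1 Proof of Prop. 1

**(a)** The backdoor criterion implies $I_{x'}\perp X\mid B$ [15, Thm. 4.3.1]. Hence $P^*(I_{x'}\mid x,b)=P^*(I_{x'}\mid x',b)=P_1$. Intervening on $X$ does not change its non-descendants, so $N(I_{x'})=N(I)$.

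**(b)** Given $B=b$, draw a latent $Z=(Z_0,Z_1)$ from the coupling, independently of $X$. Render $Z_0$ if $X=x$ and $Z_1$ if $X=x'$. This model generates $P_0$ and $P_1$, and its non-descendant features do not vary with $X$. Also, $Z$ is unaffected by $X$ and independent of it given $B$. These are the conditions of [2, Def. 4]. Since $N(I)=N(I')$, the law of $I'$ given $N(I)=n$ is $P_1(\cdot\mid N=n)$. The same holds for $\Gamma^*$.

**(c)** Fix $n$, and let $pa$ be the value it gives to the other parents of $Y$. Let $\nu$ be the law of $(Y(I),Y(I'))$ given $N=n$. The exogenous input of $Y$ is independent of all other exogenous variables, so $\nu$ has marginals $P^*(Y\mid x,pa)$ and $P^*(Y\mid x',pa)$.

Replace this exogenous input by a random table with one response for each parent configuration. Draw the entries at $(x,pa)$ and $(x',pa)$ jointly from $\nu$. Draw the other entries independently from their true conditionals. The diagram and the distribution of the factors are unchanged. In the new SCM the query equals $\nu(y'\mid y)$, so this value lies in the optimal bound. □

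### A.2 Proof of Thm. 1

Consider the chain $W=(j,w)$ of Alg. 1, without stopping, started from
$$\pi=\tfrac12(\delta_0\otimes P_0+\delta_1\otimes P_1).$$
Let $\Gamma_{\rm acc}$ be the restriction of $\Gamma$ to accepted pairs. The law of $(W_0,W_1)$ places $\frac12\Gamma_{\rm acc}$ on moves $(0,i)\to(1,i')$, the same measure on the reverse moves, and the remaining mass on the diagonal. It is symmetric, so the chain is stationary and reversible. Extend it to all integer times.

Let $f=1$ on side $0$ and $f=-1$ on side $1$, and put $f_u=f(W_u)$. For each $s$ with $f_s=1$, define
$$\tau(s)=\inf\Big\{t>s:\ \sum_{u=s}^tf_u=0\Big\}.$$
Write $\mathbb P$ and $\mathbb E$ for the stationary law. A run of Alg. 1 is this chain conditioned on $f_0=1$, and $T=\tau(0)$.

**(a)** Every move preserves $N$. Next, $\tau$ is injective where it is finite. Indeed, if $s<s'$ and $\tau(s)=\tau(s')<\infty$, then $\sum_{u=s}^{s'-1}f_u=0$, contradicting the minimality of $\tau(s)$. With $\bar A=\{1\}\times A$, stationarity gives
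$$P(T<\infty,I'\in A)=2\sum_{t\ge1}\mathbb P\big(f_{-t}=1,\ \tau(-t)=0,\ W_0\in\bar A\big)\le2\pi(\bar A)=P_1(A), \tag{2}$$
because the events in the sum are disjoint.

Apply (2) to $A\cap\{N\in C\}$ for measurable $C$. If $N$ has the same law under $P_0$ and $P_1$, disintegrating over $N$ gives Def. 1 with $\delta=0$. A timeout only decreases the left side.

**(b)** Read $f_0,\dots,f_t$ in order. Push $s$ on a stack when $f_s=1$, and pop the top element, if there is one, when $f_s=-1$. Then $s$ is popped exactly at time $\tau(s)$. The stack height satisfies $H_{-1}=0$ and $H_t=(H_{t-1}+f_t)^+$, so
$$H_t=\max_{0\le s\le t+1}\sum_{u=s}^tf_u. \tag{3}$$
An index $s\in[0,t]$ is on the stack at time $t$ with probability $\frac12P(T>t-s)$. Therefore
$$\sum_{u=0}^tP(T>u)=2\,\mathbb EH_t. \tag{4}$$

Let $\mathcal J$ be the $\sigma$-algebra of state sets $D$ with $\mathbf 1_D(W_0)=\mathbf 1_D(W_1)$ almost surely. These sets correspond exactly to the closed pairs. By the ergodic theorem for stationary Markov chains, $k^{-1}\sum_{u=0}^{k-1}f_u\to e(W_0)$ almost surely, where $e=E_\pi[f\mid\mathcal J]$.

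By reversibility, $H_t$ has the law of $\max_{0\le k\le t+1}\sum_{u=0}^{k-1}f_u$. Bounded convergence gives $\mathbb EH_t/(t+1)\to E_\pi e^+$. Dividing (4) by $t+1$ yields
$$P(T=\infty)=2E_\pi e^+=\sup_{D\in\mathcal J}2E_\pi[f\mathbf 1_D]=\Delta .$$

**(c)** By (a) and (b), the output law is a probability measure dominated by $P_1$, so it equals $P_1$. An accepted first edit is returned, so $\Gamma^L\ge\Gamma_{\rm acc}$. A valid $\Gamma^\circ$ is concentrated on accepted pairs, and hence
$$\Gamma\wedge\Gamma^\circ=\Gamma_{\rm acc}\wedge\Gamma^\circ\le\Gamma^L\wedge\Gamma^\circ .$$
The TV distance between two probability measures is one minus the mass of their minimum, which proves the claim. □

### A.3 Proof of Cor. 1

Suppose $\Gamma^\circ\ll\Gamma$ is valid. The identity defining a closed pair then holds $\Gamma^\circ$-almost surely. Taking expectations gives $P_0(A_0)=P_1(A_1)$.

For $\rho<1$, the two noise vectors in (1) have a positive joint density, so $P_0\otimes P_1\ll\Gamma$. Let $(A_0,A_1)$ be closed. If $\{N=n\}$ has positive mass under both prompts, the two indicators equal the same constant almost everywhere on it. Its contribution to $P_0(A_0)-P_1(A_1)$ is therefore at most $(P_0(N=n)-P_1(N=n))^+$. This bound is immediate if either mass is zero.

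Summing over $n$ gives $\Delta\le\mathrm{TV}(P_0(N),P_1(N))$. Taking $A_0=A_1$ to be a union of level sets gives equality. The last claim follows from Prop. 1 and Thm. 1. □

### A.4 Proof of Thm. 2

We use the forward–backward martingale method of [16] and the following inequality of [17].

**Lemma 1.** *Let $M_0=0,M_1,\dots,M_t$ be a martingale with $EM_t^2=v<\infty$. Then $E\max_sM_s\le\sqrt v$ and $E\max_s(M_t-M_s)\le\sqrt v$.*

*Proof.* Put $R_s=\max_{u\le s}M_u-M_s$. Then $R_s=(R_{s-1}-(M_s-M_{s-1}))^+$, so $ER_s^2\le ER_{s-1}^2+E(M_s-M_{s-1})^2$. Thus $E\max_sM_s=ER_t\le\sqrt v$. Apply this to $-M$ for the second claim. □

Let $r$ be a correction and $\sigma^2=\mathrm{Var}_\Gamma(r)$. Define an antisymmetric function $\xi$ on pairs of states by
$$\xi((0,i),(1,i'))=r(i,i')=-\xi((1,i'),(0,i)),$$
with $\xi=0$ when both states are on the same side. By Def. 3, $\mathbb E[\xi(W_0,W_1)\mid W_0]=f_0$ and $\mathbb E\,\xi(W_0,W_1)^2=1+\sigma^2$. Set
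$$\mu_u=f_u-\xi(W_u,W_{u+1}),\qquad \mu_u^*=f_{u+1}-\xi(W_{u+1},W_u).$$
The $\mu_u$ are martingale differences in forward time. By reversibility, the $\mu_u^*$ are martingale differences in backward time. Each has variance $\sigma^2$.

Antisymmetry gives $\mu_u+\mu_u^*=f_u+f_{u+1}$. Hence, for $s\le t$,
$$\sum_{u=s}^tf_u=\frac{f_s+f_t}2+\frac12\sum_{u=s}^{t-1}(\mu_u+\mu^*_u).$$
By (3),
$$H_t\le\frac{1+f_t}2+\frac12\max_{0\le s\le t}\sum_{u=s}^{t-1}\mu_u+\frac12\max_{0\le s\le t}\sum_{u=s}^{t-1}\mu^*_u .$$
Lemma 1 bounds the expectation of each maximum by $\sigma\sqrt t$, so $\mathbb EH_t\le\frac12+\sigma\sqrt t$. Use (4) and $P(T>0)=1$, and take the infimum over $r$:
$$\sum_{u=1}^tP(T>u)\le2\sqrt{\mathcal Et}.$$
The summands are non-increasing, which gives the tail bound. The second bound follows from $E\min(T,t)=\sum_{u=0}^{t-1}P(T>u)$. □

### A.5 Proofs of Prop. 2 and Cor. 2

**Prop. 2(a).** If the divergence is finite, $r=d\Gamma^\circ/d\Gamma$ is a correction whose variance is $\chi^2(\Gamma^\circ\|\Gamma)$.

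**Prop. 2(b).** Let $Q$ be the transition operator of the chain on $L^2(\pi)$. It is self-adjoint and fixes functions of $N$. It therefore preserves the subspace $\{\varphi:E_\pi[\varphi\mid N]=0\}$, on which its spectrum lies in $[-1,1-\gamma]$. By balance, $f$ belongs to this subspace.

Put $\varphi=(1-Q)^{-1}f$. Let $r(i,i')=\varphi(0,i)-\varphi(1,i')$ on accepted pairs and $r=0$ elsewhere. The equation $(1-Q)\varphi=f$ says that $r$ is a correction. Since $E_\Gamma r^2=2\langle\varphi,(1-Q)\varphi\rangle$,
$$\mathrm{Var}_\Gamma(r)=\langle f,(1+Q)(1-Q)^{-1}f\rangle\le\frac{\langle f,(1+Q)f\rangle}{\gamma}=\frac{2\varepsilon}\gamma .\qquad\square$$

**Cor. 2.** For each factor $F$, run Alg. 1 on fresh images from $P_0$, with the judge of $F$ and timeout $\lceil16\bar{\mathcal E}/\kappa^2\rceil$.

If $F$ is a non-descendant, every correction for $N$ is also a correction for $F$. By Thm. 2, the abstention probability is at most $\kappa/2$. If $F$ is a descendant, Thm. 1(a) shows that the abstention probability is at least $P_0(F\in C)-P_1(F\in C)$ for every $C$, and so at least $\kappa$.

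Compare the observed abstention rate with $3\kappa/4$. By the Chernoff bound, $O(\kappa^{-1}\log(p/\eta))$ runs classify $F$ correctly except with probability $\eta/p$. A union bound finishes the proof. □

### A.6 Proof of Thm. 3

**Step 1: the generating function.** Put $a=1/q$ and $G=G(\lambda)$. On $\mathcal C_q$, each call of Alg. 1 switches sides independently with probability $a$. The generating function of the time to lower $d$ by one is $G$ when starting on side 0. Let it be $\tilde G$ when starting on side 1. A new minimum of $d$ is always reached on side 1, so conditioning on the first call gives
$$G=a\lambda+(1-a)\lambda G\tilde G,\qquad \tilde G=(1-a)\lambda+a\lambda G\tilde G .$$
Define $\alpha=a\lambda/G$ and $\beta=a\lambda G$. These equations give $1-\alpha=(1-a)\lambda\tilde G$ and $1-\beta=(1-a)\lambda/\tilde G$. Thus $0<\beta<\alpha<1$ and
$$\sqrt{\alpha\beta}=a\lambda,\qquad\sqrt{(1-\alpha)(1-\beta)}=(1-a)\lambda,\qquad\beta/\alpha=G^2. \tag{5}$$

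**Step 2: idealized oracles.** Fix an integer $t$ and a label $n=(k,l)$. For $\theta_0,\theta_1\in(0,1)$, define an oracle as follows. The factual seed is uniform in cell $k$ and has label $n$ under $c_0$. All other arguments $(c_j,z)$ receive independent labels:

- In cell $k$, the label is $n$ with probability $\theta_j$, and each other label of that cell has probability $(1-\theta_j)/(q-1)$.
- In any other cell, the label is uniform among that cell's $q$ labels.

Let $C$ be the editor's number of calls. Let $F$ be the event that $C\le t$ and the output is $(1,n,z)$ for some $z$ in cell $k$.

Condition on the factual seed and the private randomness. Consider a transcript $\omega$ that reveals $L\le C$ new labels in cell $k$. By (5), its probabilities under the three oracles satisfy
$$\sqrt{p_{\alpha,\beta}(\omega)\,p_{\beta,\alpha}(\omega)}=\lambda^Lp_{a,a}(\omega)\ge\lambda^Cp_{a,a}(\omega).$$
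Summing over $F$, averaging, and applying Cauchy–Schwarz gives
$$E_{a,a}[\lambda^C\mathbf 1_F]\le\sqrt{P_{\alpha,\beta}(F)}. \tag{6}$$

**Step 3: a balanced instance that imitates $(\alpha,\beta)$.** For each prompt and each cell, arrange the labels uniformly at random, independently. Use even counts outside cell $k$. In cell $k$, use fixed counts whose proportions tend to those of the $(\alpha,\beta)$ oracle as $m\to\infty$. Let $m_j$ be the count of $n$ in cell $k$ under $c_j$.

Next choose a uniform cell $k^*\ne k$, and overwrite it with a mirror of cell $k$:
$$\ell_0(k^*,u)=\ell_1(k,u),\qquad\ell_1(k^*,u)=\ell_0(k,u)\qquad(u\in[m]).$$
Every resulting instance is balanced. Given $N=n$, the factual seed lies in cell $k$ with probability $m_0/(m_0+m_1)$. The target law $P_1(\cdot\mid N=n)$ gives that cell mass $m_1/(m_0+m_1)$. By $\delta$-soundness,
$$P(F\mid N=n,\text{ factual seed in cell }k)\le\frac{m_1}{m_0}+\delta\,\frac{m_0+m_1}{m_0}\le G^2+2\delta+o(1).$$
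Here and below, $o(1)$ refers to $K,m\to\infty$ with $t$ fixed, and is uniform over editors.

The conditioning event has the same probability in every realization, so it does not change the law of the instance. Before the overwriting, the first $t$ answers are draws without replacement from urns whose proportions converge to the ideal ones. The transcript is therefore within $o(1)$ in TV of that of the $(\alpha,\beta)$ oracle. The overwriting matters only if this run queries cell $k^*$. Since $k^*$ is independent of the run, that has probability at most $t/(K-1)$. Hence
$$P_{\alpha,\beta}(F)\le G^2+2\delta+o(1). \tag{7}$$

**Step 4: part (a).** The same urn comparison shows that a uniform instance of $\mathcal C_q$, given $N=n$, imitates the $(a,a)$ oracle for $t$ calls up to $o(1)$. On $\mathcal C_q$, the event $T\le t$ implies both $F$ and $T=C$. By (6) and (7), averaging over the instance,
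$$E[\lambda^T\mid N=n]\le\lambda^t+\sqrt{G^2+2\delta}+o(1).$$
Average over $n$, choose $t$ with $\lambda^t\le\eta/2$, and take $K,m$ large. Some instance has a value no larger than the average.

**Step 5: part (b).** By (5), $a\lambda(G+1/G)=\alpha+\beta=1+a^2\lambda^2-(1-a)^2\lambda^2$. Rearranging,
$$\frac{(1-G)^2}G=\frac{(1-\lambda)(1+(1-2a)\lambda)}{a\lambda}\ge2(q-1)(1-\lambda). \tag{8}$$
The function $G$ increases continuously from 0 to 1, so we can choose $\lambda$ with $G=1-4\delta$. Since $\delta\le1/16$, we have $G\ge3/4$ and $G^2+2\delta\le1-5\delta$. Thus
$$1-\lambda\le\frac{32\delta^2}{3(q-1)},\qquad\sqrt{G^2+2\delta}\le1-\tfrac52\delta .$$
Apply (a) with $\eta=\delta/6$. Pointwise, $\lambda^T\ge1-(1-\lambda)C-\mathbf 1[T=\infty]$. On the instance given by (a), it follows that
$$(1-\lambda)\,EC\ge\tfrac52\delta-\delta-\tfrac16\delta=\tfrac43\delta .$$
Therefore $EC\ge(q-1)/(8\delta)$. □

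### A.7 Proofs of Thm. 4 and Prop. 3

**Thm. 4.** Condition on $N=k$. Choose six other cells uniformly at random. In each, relabel the first seed as $k$ under $c_1$. The ratios $P_1(N=n)/P_0(N=n)$ are now $4$, $1/2$ or $1$, so the editor is $\delta$-sound on the new instance.

Only two of the eight target seeds with label $k$ lie in cell $k$. On the new instance, the editor therefore returns one of those two images with probability at most $1/4+\delta$. On the original instance, they are the only correct outputs. The two runs agree for $t$ calls unless the original run queries one of the six cells, which has probability at most $6t/(K-1)$. □

**Prop. 3.** Take a set $D$ with $P_0(D)=P_1(D^c)=1$. Choose $\mathbb Z_k$-valued features $n_j$ that are uniform under $P_j$. The events $\{n_0(I)=n_1(I')+s\}$, $s\in\mathbb Z_k$, are disjoint, so one has $\Gamma$-probability at most $1/k$. For this $s$, set $N=n_0$ on $D$ and $N=n_1+s$ off $D$.

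Let the ASCM draw $X$ and a uniform $N$ independently, draw a factor $Y$ from $P_j(\cdot\mid N)$ under prompt $c_j$, and render $I=Y$. The image determines all three factors, and the model has the required properties. □

## B Limitations

**Idealized access.** The results are theoretical, and we report no experiments. They assume an exact generator, exact inversion and a correct judge. If every call, together with the judge's answer, is within TV distance $\eta$ of the ideal one, coupling the two runs changes the output law by at most $\eta$ times the expected number of ideal calls.

**Cost.** The entanglement can be large or infinite, for example when a call almost always disturbs some non-descendant. Without a timeout, the expected running time can be infinite, as (8) shows for $\mathcal C_q$. The lower bounds concern editors that are sound on every instance of the stated class. They do not exclude faster methods under further promises, such as a known mixing time.

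**Scope of the causal guarantee.** When the algorithm halts almost surely, all descendants jointly have the correct law given the non-descendants, and Thm. 1(c) applies to the whole image. Ctf-consistency conditional on a descendant's factual value is proved only for the children in Prop. 1(c). We do not claim to recover the true counterfactual image.
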